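\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{xcolor}
\usepackage{amsmath,amssymb,bm,mathtools}

\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}

\definecolor{am}{rgb}{0.0, 0.6, 0.5}
\def\vecc{{\rm vec}}
\def\cov{{\rm cov}}
\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\per{{\rm per}}
\def\re{{\rm Re}\,}
\def\im{{\rm Im}\,}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\TT{\mathbb{T}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\eop{\hfill$\blacksquare$\par}
\newcommand{\Xii}{\ensuremath{\textcolor{am}{\bm{X^{(i)}}}}}

\begin{document}
\begin{frontmatter}

\title{Sharp Vertex Conditions for the Covariance Stability of Stochastic Discrete-time Linear Systems with Uncertain Parameter Means}
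\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the covariance stability of linear discrete-time systems, under linear feedback, whose parameters are independent and identically distributed (i.i.d.) in time, with a constant but unknown mean in a polytope. For deterministic matrices, the growth rates at the vertices do not bound the growth rate inside the polytope. We show that they do when the parametric noise acts in every uncertain direction. For uncorrelated parameters with standard deviations $\sigma_j$ and means in intervals of half-widths $\delta_j$, the worst covariance growth rate is at most $\sqrt{1+r^2}$ times the worst vertex rate, where $r^2=\sum_j\delta_j^2/\sigma_j^2$. For every such box, this is the smallest constant valid in all state dimensions. Over all polytopes of radius at most $r$ standard deviations, the smallest constant is $1+r^2/2+\mathcal{O}(r^4)$ for small $r$, and is of order $r^2/\log r$ for large $r$. We also characterize exactly the parameter models whose covariance stability follows, for all systems, from that of finitely many tested models. The criterion is the existence of a filter whose spectral density lies, at each frequency and up to an arbitrarily small error, below one of the tested second-moment matrices. These results yield decoupled Linear Matrix Inequalities (LMIs) whose size is the state dimension, and covariance bounds valid at all times for Stochastic Model Predictive Control (SMPC).
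\end{abstract}

\end{frontmatter}

\section{Introduction}
Random parameters are a common model for variability in dynamical systems, but their distribution is seldom known exactly. In Stochastic Model Predictive Control (SMPC), chance constraints can be tightened using the covariance of the prediction error (see \cite{Mesbah2016}). If the means of the parameters are only known to lie in a polytope, this covariance has to be stabilized and bounded for a continuum of models.

This problem was addressed in \cite{MP2025}, where the covariance obeys an exact deterministic recursion and a sufficient condition for its robust stability is obtained with the S-variable approach of \cite{Ebihara2015}. Sufficient conditions for the larger class of random polytopes are given in \cite{Hosoe2018,Hosoe2020}. For a single model, necessary and sufficient conditions are available \citep{Hosoe2019,MPHF2026}. The robust conditions are written at the vertices of the polytope, and the vertices are coupled through common decision variables. This coupling carries stability to the interior, and it is also a source of conservatism. Hierarchies such as that of \cite{Oliveira2007} remove the conservatism asymptotically, at a degree that depends on the system.

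The underlying question is what the stability of the vertex models implies by itself. Vertices suffice for the Hurwitz stability of interval polynomials \citep{Kharitonov1978}, but not for interval matrices \citep{Barmish1984}. In discrete time, a segment of matrices can have nilpotent endpoints and an unstable midpoint. This paper shows that the random fluctuations of the parameters restore a vertex theorem, up to a factor that depends neither on the system matrices nor on their size.

There are three contributions. All concern i.i.d.\ parameters with constant unknown moments and linear feedback. The first two also require that the noise act in every direction in which the mean is uncertain.

First, for uncorrelated parameters with interval means, the worst covariance growth rate exceeds the worst vertex rate by a factor of at most $\sqrt{1+r^2}$, where $r$ is the half-diagonal of the box in standard deviations. For every box, no smaller factor works in all state dimensions (Theorem~\ref{Th:box}). Second, for general polytopes of radius at most $r$, the best factor is determined up to $\mathcal{O}(r^4)$ for small $r$, and up to an absolute constant for $r\geq1$, where it is of order $r^2/\log(8r^2)$ (Theorem~\ref{Th:polytope}). Third, for any finite family of tested second-moment matrices, a necessary and sufficient frequency-domain condition describes all the models that the test certifies for every system (Theorem~\ref{Th:exact}). This last result also turns the bounds on growth rates into covariance bounds at every time.

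The use of multiplicative noise to obtain robustness appears in \cite{Bernstein1987} and \cite{Gravell2020}. There, mean-square stability of one stochastic model implies stability of nearby deterministic models. Here the conclusion concerns the stochastic models themselves and interpolates between several tested ones, so that the loss is of second order in $r$. The closest mathematical work is \cite{Frenkel2025}, in quantum hypothesis testing. It asks which matrices have tensor powers dominated by those of a given family, and answers this by geometric means for commuting families and for pairs. The one-parameter case of Theorem~\ref{Th:box} can also be derived from the result for pairs. Applying that case one parameter at a time gives a product of factors, which can approach $e^{r^2/2}$. To our knowledge, the sharp multi-parameter bounds and the characterization for arbitrary finite families are new.

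Section~\ref{Sec:problem} formulates the problem and Section~\ref{Sec:background} collects the known results used in the proofs. The exact characterization is in Section~\ref{Sec:exact} and the vertex conditions are in Section~\ref{Sec:vertex}. Section~\ref{Sec:examples} gives examples, and Section~\ref{Sec:conclusion} lists the questions that remain.

\subsection{Notation}
The transpose and conjugate transpose of $F$ are $F^T$ and $F^*$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $\otimes$ denote the Euclidean or spectral norm, the Frobenius norm, the spectral radius and the Kronecker product. The $N$-th Kronecker power of $F$ is $F^{\otimes N}$. Hermitian matrices are ordered by $\preceq$ and $\prec$, and $\mathbf{e}_a$ is a canonical basis vector. The unit simplex of $\R^L$ is $\mathbf{E}^L$. The unit circle $\TT$ carries its normalized Lebesgue measure, and $\oint$ is the corresponding mean. A holomorphic function is called real if its Taylor coefficients at $0$ are real. Logarithms are natural. LMI unknowns are printed in \textcolor{am}{\textbf{bold green}}.

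\section{Problem statement}\label{Sec:problem}
Consider the system
\begin{equation}
x_{k+1}=\big(A(\theta)+\bar A(\xi_k)\big)x_k+B(\theta)u_k+w_k,
\label{Eq:system}
\end{equation}
with $x_k\in\R^n$ and $x_0$ deterministic. The vector $\theta\in\mathbf{E}^L$ is constant and unknown, and $(A(\theta),B(\theta))=\sum_i\theta^{(i)}(A^{(i)},B^{(i)})$.

\begin{assumption}\label{Ass:iid}
The sequences $(\xi_k)$ and $(w_k)$ are i.i.d.\ and mutually independent. Both $\bar A(\xi_k)$ and $w_k$ are centered and square integrable, and $\cov(w_k)=W$.
\end{assumption}

A factorization of the covariance of $\vecc(\bar A(\xi_k))$ gives real matrices $G_1,\ldots,G_d$ such that, for all $X$,
\[
\E\big[\bar A(\xi_k)X\bar A(\xi_k)^T\big]=\sum_{j=1}^dG_jXG_j^T .
\]
In tube-based SMPC one writes $x_k=z_k+e_k$ with $z_k=\E[x_k]$, and applies $u_k=Ke_k+v_k$ with $v_k$ deterministic. Let $A_K(\theta)=A(\theta)+B(\theta)K$, with vertices $A_K^{(i)}$. By \cite{MP2025}, $\cov(e_0)=0$ and
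\begin{align}
\cov(e_{k+1})={}&A_K(\theta)\cov(e_k)A_K(\theta)^T+W\nonumber\\
&+\sum_{j=1}^dG_j\big(\cov(e_k)+z_kz_k^T\big)G_j^T .
\label{Eq:cov}
\end{align}
The \emph{growth rate} of this recursion is the spectral radius of
\[
M(\theta)=A_K(\theta)\otimes A_K(\theta)+C,\qquad C=\sum_{j=1}^dG_j\otimes G_j .
\]
Covariance stability means $\rho(M(\theta))<1$. It is equivalent to mean-square stability of the homogeneous closed loop \citep{MPHF2026}. The value of $M$ at the $i$-th vertex is denoted $M^{(i)}$.

The next assumption says that the noise acts in every uncertain direction.

\begin{assumption}\label{Ass:range}
There are $G_0\in\R^{n\times n}$ and $\mu^{(i)}\in\R^d$ such that $A_K^{(i)}=G_0+\sum_{j=1}^d\mu^{(i)}_jG_j$ for $i=1,\ldots,L$.
\end{assumption}

It holds for every $K$ if $\vecc(\bar A(\xi_k))$ has a nonsingular covariance. It also holds if $B$ is known and the state matrix is affine in a random vector with nonsingular covariance and uncertain mean. In that case the $\mu^{(i)}$ are the extreme means after whitening, and they do not depend on $K$. In particular, uncorrelated parameters with standard deviations $\sigma_j>0$ and means in intervals of half-widths $\delta_j$ give a box with half-sides $\delta_j/\sigma_j$. Section~\ref{Sec:examples} shows that the assumption cannot be dropped. We write $\mu(\theta)=\sum_i\theta^{(i)}\mu^{(i)}$.

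\begin{definition}\label{Def:factor}
The \emph{vertex factor} $\gamma(\cV)$ of a family $\cV=\{\mu^{(1)},\ldots,\mu^{(L)}\}\subset\R^d$ is the smallest $\gamma$ such that
\begin{equation}
\max_{\theta\in\mathbf{E}^L}\rho(M(\theta))\leq\gamma\max_i\rho(M^{(i)})
\label{Eq:factor}
\end{equation}
for all $n$ and all $G_0,\ldots,G_d\in\R^{n\times n}$.
\end{definition}

The goal is to determine which models a finite test certifies, and then to evaluate $\gamma(\cV)$.

\section{Related background}\label{Sec:background}
The first result is the Lyapunov theorem for positive maps, together with its splitting form.

\begin{proposition}\citep{Schneider1965}\label{Pr:Schneider}
Let $\mathcal N$ and $\mathcal P$ be linear maps on $\C^{n\times n}$ that preserve positive semidefiniteness. Then $\rho(\mathcal N)<1$ if and only if $\mathcal N(X)\prec X$ for some $X\succ0$. In that case, $\rho(\mathcal N+\mathcal P)<1$ if and only if $\rho(({\rm id}-\mathcal N)^{-1}\mathcal P)<1$.
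\end{proposition}

The second is the matrix Fej\'er--Riesz factorization.

\begin{proposition}\citep{Rosenblatt1958}\label{Pr:FR}
A matrix trigonometric polynomial that is positive definite on $\TT$ equals $FF^*$ on $\TT$, for a square polynomial matrix $F$ that is invertible on the closed unit disc.
\end{proposition}

The third describes polynomial hulls by analytic discs.

\begin{theorem}\citep{Poletsky1993,Larusson1998}\label{Th:Poletsky}
Let $\cK$ be a compact subset of an open ball $\mathcal B\subset\C^s$, and let $x$ satisfy $|P(x)|\leq\max_{\cK}|P|$ for all holomorphic polynomials $P$. For every open $\cU\supset\cK$ and $\eta>0$, there is a map $f$ with values in $\mathcal B$, holomorphic near the closed unit disc, such that $f(0)=x$ and $\{\zeta\in\TT:f(\zeta)\notin\cU\}$ has measure less than $\eta$.
\end{theorem}

We also use elementary facts on subharmonic functions \citep{Ransford1995}. They satisfy the maximum principle, and subharmonicity is preserved by finite maxima and decreasing limits. Any positive power of a finite sum of squared moduli of holomorphic functions is subharmonic. A continuous function that is subharmonic outside a finite set is subharmonic.

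\section{Exact characterization of finite stability tests}\label{Sec:exact}
We first separate the system matrices from the moments of the parameters. A \emph{structure} is a tuple $G=(G_0,\ldots,G_d)$ of real square matrices of a common, arbitrary size. Let $q=d+1$. For a Hermitian $q\times q$ matrix $\Gamma\succeq0$, set
\[
\cL_\Gamma(X)=\sum_{a,b=0}^d\Gamma_{ab}G_aXG_b^T,\qquad\rho_G(\Gamma)=\rho(\cL_\Gamma).
\]
If $\Gamma=\E[pp^T]$, this is the second-moment map of the random matrix $\sum_ap_aG_a$. Complex $\Gamma$ will only be needed in the proofs. Under Assumption~\ref{Ass:range}, $\rho(M(\theta))=\rho_G(\Gamma_{\mu(\theta)})$, where
\begin{equation}
\Gamma_\mu=\begin{pmatrix}1\\ \mu\end{pmatrix}\begin{pmatrix}1\\ \mu\end{pmatrix}^T+D,\qquad D=\diag(0,I_d).
\label{Eq:Gamma}
\end{equation}
For a word $\alpha=(a_1,\ldots,a_N)$, let $G_\alpha=G_{a_1}\cdots G_{a_N}$. Then
\begin{equation}
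\cL_\Gamma^N(X)=\sum_{\alpha,\beta}(\Gamma^{\otimes N})_{\alpha\beta}\,G_\alpha XG_\beta^T .
\label{Eq:words}
\end{equation}
For $X\succeq0$, the right-hand side is linear and order preserving as a function of the matrix $\Gamma^{\otimes N}$.

Part (ii) of the next lemma is a form of the subharmonicity of the spectral radius \citep{Vesentini1968}.

\begin{lemma}\label{Lem:basic}
(i) The function $\rho_G$ is continuous, nondecreasing and positively homogeneous, and $\rho_G=\lim_NJ_N^{1/N}$ with $J_N(\Gamma)=\tr\,\cL_\Gamma^N(I)$.

(ii) If $F$ is a $q\times q$ polynomial matrix, then
\[
\rho_G\big(F(0)F(0)^*\big)\leq\max_{\TT}\rho_G(FF^*).
\]

(iii) For every $N\geq1$ and $g\in(\R^q)^{\otimes N}$, there is a structure with $\rho_G(\Gamma)^N=g^T\Gamma^{\otimes N}g$ for all $\Gamma\succeq0$.
\end{lemma}

\paragraph*{Proof}
Write $\Gamma=FF^*$ and $H_b=\sum_aF_{ab}G_a$. Then $\cL_\Gamma^N(X)=\sum_\beta H_\beta XH_\beta^*$ and $J_N=\sum_\beta\|H_\beta\|_F^2$, with sums over words of length $N$. For the operator norm induced by $\|\cdot\|_F$, this gives $\|\cL_\Gamma^N\|\leq J_N\leq n\|\cL_\Gamma^N\|$. Gelfand's formula and (\ref{Eq:words}) prove (i).

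If $F$ is polynomial in $\zeta$, then $J_N(FF^*)^{1/N}$ is subharmonic. Since $J_{2N}\leq J_N^2$, these functions decrease to $\rho_G(FF^*)$ along $N=1,2,4,\ldots$, which proves (ii).

For (iii), take the state space $E_0\oplus\cdots\oplus E_{N-1}$, with $E_l=(\R^q)^{\otimes l}$ and $E_0=\R$. Let $G_a$ map $x\in E_l$ to $\mathbf{e}_a\otimes x\in E_{l+1}$ if $l<N-1$, and to $g^T(\mathbf{e}_a\otimes x)\in E_0$ if $l=N-1$. A matrix supported on $E_l$ is sent to $E_0$ by $N-l$ applications of $\cL_\Gamma$. Each further cycle of $N$ steps multiplies it by $t=g^T\Gamma^{\otimes N}g$. Thus $t^\ell\leq J_{\ell N}\leq c\,t^{\ell-1}$ for $\ell\geq2$, with $c$ independent of $\ell$, and (i) applies. \eop

The following theorem identifies the models whose covariance stability can be deduced from that of $V_1,\ldots,V_L$. These matrices need not have the form (\ref{Eq:Gamma}). They may be singular, and the covariances may be uncertain as well as the means.

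\begin{theorem}\label{Th:exact}
Let $V_1,\ldots,V_L$ and $\Gamma$ be real positive semidefinite $q\times q$ matrices. The following are equivalent.
\begin{itemize}
\item[(a)] Every structure with $\rho_G(V_i)<1$ for all $i$ satisfies $\rho_G(\Gamma)<1$.
\item[(b)] Every structure satisfies $\rho_G(\Gamma)\leq\max_i\rho_G(V_i)$.
\item[(c)] There is $\lambda\in\mathbf{E}^L$ such that $\Gamma^{\otimes N}\preceq\sum_i\lambda_iV_i^{\otimes N}$ for all $N\geq1$.
\item[(d)] For every $\varepsilon>0$ there is a real $q\times q$ polynomial matrix $F$ with $F(0)F(0)^T=\Gamma$ such that, for every $\zeta\in\TT$,
\[
F(\zeta)F(\zeta)^*\prec V_i+\varepsilon I\quad\text{for some }i=i(\zeta).
\]
\end{itemize}
\end{theorem}

\paragraph*{Proof}
Since $\rho_{tG}=t^2\rho_G$, (a) and (b) are equivalent. Condition (c) gives $J_N(\Gamma)\leq\max_iJ_N(V_i)$, hence (b). Assume (d), and let $\lambda_i^\varepsilon$ be the measure of the subset of $\TT$ on which $i$ is the first admissible index. Parseval's identity for $F^{\otimes N}$ gives
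\[
\Gamma^{\otimes N}\preceq\oint(FF^*)^{\otimes N}\preceq\sum_i\lambda_i^\varepsilon(V_i+\varepsilon I)^{\otimes N}
\]
for all $N$. Any limit point of $\lambda^\varepsilon$ as $\varepsilon\to0$ satisfies (c). It remains to prove that (b) implies (d).

\emph{Step 1: trace inequalities.} For every Hermitian $Q\succeq0$,
\begin{equation}
\tr(Q\Gamma^{\otimes N})\leq\max_i\tr(QV_i^{\otimes N}).
\label{Eq:trace}
\end{equation}
Indeed, $\Gamma$ and the $V_i$ are real, so $Q$ can be replaced by its real part $\sum_{s=1}^Sg_sg_s^T$. The multinomial expansion of $\tr(Q\Gamma^{\otimes N})^\ell$ has at most $(\ell+1)^S$ terms. Each term, including its coefficient, has the form $g^T\Gamma^{\otimes N\ell}g$. By (b) and Lemma~\ref{Lem:basic}(iii), it is at most the corresponding term for some $V_i$, hence at most $\max_i\tr(QV_i^{\otimes N})^\ell$. Taking $\ell$-th roots and letting $\ell\to\infty$ gives (\ref{Eq:trace}).

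\emph{Step 2: polynomial hull.} Let $F_0=\Gamma^{1/2}$ and
\[
\cK=\{F\in\C^{q\times q}:FF^*\preceq V_i\text{ for some }i\}.
\]
We show that $|P(F_0)|\leq\max_{\cK}|P|$ for every polynomial $P$ in the entries of $F$.

First let $P$ be homogeneous of degree $N\geq1$. Decompose $(\C^q)^{\otimes N}$ into orthogonal irreducible subspaces for the representation $U\mapsto U^{\otimes N}$ of the unitary group. A polynomial that vanishes on this group is zero. Hence every $F^{\otimes N}$ is block diagonal in this decomposition, and equivalent subspaces carry equal blocks in suitable orthonormal bases. Keep one block $\pi_s(F)$, of size $n_s$, from each equivalence class. As $P$ is linear in $F^{\otimes N}$, we can write $P(F)=\sum_s\tr(C_s\pi_s(F))$. Schur orthogonality for the Haar probability measure gives
\[
\int|P(FU)|^2dU=\sum_s\frac{\|C_s\pi_s(F)\|_F^2}{n_s}=\tr\big(Q(FF^*)^{\otimes N}\big),
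\]
where $Q\succeq0$ equals $C_s^*C_s/n_s$ on the retained blocks and zero elsewhere. By the Cauchy--Schwarz inequality, $|P(F)|^2$ is at most $\sum_sn_s^2$ times this quantity. The entries of the $\pi_s$ are linearly independent forms of degree $N$ in $q^2$ variables, so $\sum_sn_s^2\leq(N+1)^{q^2}$. Since $V_i^{1/2}U\in\cK$, inequality (\ref{Eq:trace}) yields
\[
|P(F_0)|^2\leq(N+1)^{q^2}\max_{\cK}|P|^2 .
\]
Now let $P$ be any polynomial of degree $N$. The set $\cK$ is invariant under multiplication by $\TT$, so each homogeneous part of $P$ is bounded on $\cK$ by $\max_{\cK}|P|$. Hence $|P(F_0)|\leq(N+1)^{1+q^2}\max_{\cK}|P|$. Applying this to $P^\ell$ and letting $\ell\to\infty$ removes the prefactor.

\emph{Step 3: removal of exceptional frequencies.} Call \emph{disc} a matrix function, holomorphic near the closed unit disc, with value $F_0$ at $0$. Let
\[
\cU_\varepsilon=\{F:FF^*\prec V_i+\varepsilon I\text{ for some }i\}.
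\]
This is an open neighborhood of $\cK$. It is invariant under entrywise conjugation and under multiplication by scalars of modulus at most one. We claim the following.

($\star$) For all $\varepsilon,\beta>0$ there is $\eta>0$ with this property. If a disc $f$ satisfies $\|f\|\leq\beta$ on $\TT$, and $Z=\{\zeta\in\TT:f(\zeta)\notin\cU_\varepsilon\}$ has measure less than $\eta$, then some disc maps $\TT$ into $\cU_{2\varepsilon}$. It can be chosen real if $f$ is real.

Choose $a>0$ with $e^{-2a}\beta^2<\varepsilon$, and then $\eta>0$ with $e^{2a\eta}(V_i+\varepsilon I)\preceq V_i+2\varepsilon I$ for all $i$. Since $Z$ is closed, its indicator function is bounded above by a trigonometric polynomial with mean less than $\eta$. Write the latter as $\re\psi$, with $\psi$ a polynomial and $0\leq\psi(0)<\eta$. If $f$ is real, then $Z$ is symmetric under conjugation and $\psi$ can be taken real. The function $e^{-a\psi}f$ maps all of $\TT$ into $\cU_\varepsilon$. Therefore $e^{a\psi(0)}e^{-a\psi}f$ is the disc required in ($\star$).

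By Step 2, Theorem~\ref{Th:Poletsky} and ($\star$), there is a disc $f$ with $f(\TT)\subset\cU_{2\varepsilon}$.

\emph{Step 4: real coefficients.} Let $\beta>3\max_{|\zeta|\leq1}\|f(\zeta)\|$, and let $\eta$ be given by ($\star$) for $2\varepsilon$ and $\beta$. Choose a closed arc $\mathcal A$ of the open upper half-circle such that $\mathcal A$ and its conjugate $\mathcal A'$ have total measure greater than $1-\eta$. For $s>0$, choose a polynomial $\psi$ whose real part is nonnegative on $\TT$, less than $s$ on $\mathcal A$, and greater than $1/s$ on $\mathcal A'$. Then $b(\zeta)=\zeta e^{-\psi(\zeta)}$ maps the closed unit disc into itself, and
\[
f_1(\zeta)=f(b(\zeta))+\overline{f(b(\bar\zeta))}-F_0
\]
is a real disc bounded by $\beta$. For $\zeta\in\mathcal A$, we have $|b(\zeta)|\geq e^{-s}$ and $|b(\bar\zeta)|\leq e^{-1/s}$. As $s\to0$, the distance from $f_1(\zeta)$ to the compact set $f(\TT)$ therefore tends to zero uniformly on $\mathcal A$. For small $s$, $f_1$ maps $\mathcal A$, and by conjugation $\mathcal A'$, into $\cU_{2\varepsilon}$. By ($\star$), a real disc maps $\TT$ into $\cU_{4\varepsilon}$. A Taylor polynomial of sufficiently high degree does the same, which proves (d). \eop

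\begin{remark}
In (d), $FF^*$ is the spectral density of a moving-average process, and the tested model that bounds it may change with the frequency. Recovering a matrix at the center of the disc from a spectral density is the construction of \cite{Wiener1957}, which also underlies the interpolation of families of norms in \cite{Coifman1982}. The main content of Theorem~\ref{Th:exact} is that this construction accounts for every valid implication. The equivalence of (c) and (d) describes the sets studied by \cite{Frenkel2025} without tensor powers, for any finite family of real matrices. It gives no bound on the degree of $F$, and so it is not an efficient membership test.
\end{remark}

\section{Vertex conditions}\label{Sec:vertex}
From now on, $V_i=\Gamma_{\mu^{(i)}}$. For a structure with $\rho_G(D)<1$, and for $c\in\C\times\C^d$ and $\mu\in\R^d$, define
\[
\Phi(c)=\rho\big(({\rm id}-\cL_D)^{-1}\cL_{cc^*}\big),\qquad\phi(\mu)=\Phi(1,\mu).
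\]
The function $\Phi$ is continuous and nonnegative, and $\Phi(tc)=|t|^2\Phi(c)$. By Proposition~\ref{Pr:Schneider}, for $s>0$,
\begin{equation}
\Phi(c)<s\iff\rho_G(cc^*/s+D)<1 .
\label{Eq:level}
\end{equation}

This gives the following reduction. To prove, for some $\gamma\geq1$, that $\rho_G(\Gamma_\mu)\leq\gamma\max_i\rho_G(V_i)$ for all structures, it suffices to prove
\begin{equation}
\max_i\rho_G(V_i)<1\ \Longrightarrow\ \phi(\mu)\leq\gamma .
\label{Eq:reduction}
\end{equation}
Indeed, if $s>\gamma$ and $c=(1,\mu)$, then $\Gamma_\mu/s\preceq cc^*/s+D$. By (\ref{Eq:level}), $\phi(\mu)\leq\gamma$ thus gives $\rho_G(\Gamma_\mu)\leq\gamma$, and it remains to scale $G$. Note that the premise of (\ref{Eq:reduction}) implies $\rho_G(D)<1$ and $\phi(\mu^{(i)})<1$ for all $i$.

\subsection{A subharmonicity property}
The next lemma expresses the effect of the noise. The mean can be moved antiholomorphically without losing subharmonicity, provided that the squared size of this motion is added.

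\begin{lemma}\label{Lem:sub}
Let $\rho_G(D)<1$. Let $g\not\equiv0$ be a scalar holomorphic function on a connected open subset of $\C$, and let $y,h$ be holomorphic there with values in $\C^d$. Then
\[
\Phi(g,\,y+\bar h)+\|h\|^2
\]
is subharmonic. In particular, $\phi(\mu)+\frac12\|\mu\|^2$ is convex on $\R^d$.
\end{lemma}

\paragraph*{Proof}
We check the sub-mean inequality on small circles around a point $\zeta_0$. Replacing $(y,h)$ by $(y+\overline{h(\zeta_0)},h-h(\zeta_0))$ changes the function by a harmonic term. After an affine change of variable, we may therefore assume that the circle is $\TT$, that $h(0)=0$, and that $g$ has no zero on $\TT$.

Put $c=(g,y+\bar h)$ and $s=\Phi(c)+\varepsilon$ with $\varepsilon>0$. On $\TT$, the matrix
\[
\Pi=cc^*/s+D=SS^*,\qquad
S=\begin{pmatrix}g/\sqrt s&0\\(y+\bar h)/\sqrt s&I_d\end{pmatrix},
\]
is continuous and positive definite, and $\rho_G(\Pi)<1$ by (\ref{Eq:level}). Approximate $\Pi$ uniformly from above by a trigonometric polynomial and apply Proposition~\ref{Pr:FR}. This gives a polynomial matrix $F$, invertible on the closed disc, with $FF^*\succeq\Pi$ and $\rho_G(FF^*)<1$ on $\TT$. By Lemma~\ref{Lem:basic}(ii), $\rho_G(F(0)F(0)^*)<1$.

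For $a\in\C$ and $b\in\C^d$, the vector $x=(ag,\,ay+b)$ is holomorphic, and $S^{-1}x=(a\sqrt s,\,b-a\bar h)$ on $\TT$. Since $\oint h=0$,
\begin{align*}
\|F(0)^{-1}x(0)\|^2&\leq\oint\|F^{-1}x\|^2\leq\oint x^*\Pi^{-1}x\\
&=s_0|a|^2+\|b\|^2,
\end{align*}
where $s_0=\oint(s+\|h\|^2)$. Let $S_0$ be the matrix $S$ formed with $c(0)$ and $s_0$. Then $x(0)=S_0(a\sqrt{s_0},b)$, so $\|F(0)^{-1}S_0\|\leq1$. This means that
\[
c(0)c(0)^*/s_0+D=S_0S_0^*\preceq F(0)F(0)^* .
\]
By (\ref{Eq:level}), $\Phi(c(0))<s_0$. Letting $\varepsilon\to0$ gives the sub-mean inequality.

For real $\mu,\nu$, take $g=1$, $y=\mu+\zeta\nu/2$ and $h=\zeta\nu/2$, and add the harmonic function $\frac14\|\nu\|^2\re(\zeta^2)$. The result is $\phi(\mu+t\nu)+\frac12t^2\|\nu\|^2$ with $t=\re\zeta$. A subharmonic function of $t$ alone is convex. \eop

\subsection{The interval case}
A \emph{box} is a set of points
\begin{equation}
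\mu=\mu^0+\sum_{j=1}^pt_jb_j,\qquad t\in[-1,1]^p,
\label{Eq:box}
\end{equation}
with pairwise orthogonal $b_j\in\R^d$. Its vertices are obtained for $t\in\{-1,1\}^p$. Set
\[
r^2=\sum_j\|b_j\|^2,\qquad\Delta(\mu)=\sum_j(1-t_j^2)\|b_j\|^2 .
\]
For uncorrelated parameters with interval means, $r^2=\sum_j\delta_j^2/\sigma_j^2$.

\begin{lemma}\label{Lem:box}
Let $\rho_G(D)<1$, and suppose that $\phi\leq\phi_{\max}$ at the vertices of a box. Then, for every $\mu$ in the box and every $R\geq1$,
\begin{equation}
\phi(\mu)\leq\frac{\phi_{\max}}2\Big(R+\frac1R\Big)+\frac{\Delta(\mu)}{2R}.
\label{Eq:boxphi}
\end{equation}
\end{lemma}

\paragraph*{Proof}
By continuity, we may assume $R=\cosh2\tau$ with $\tau>0$. We apply the maximum principle on nested ellipses. On each of them, one more coordinate reaches an endpoint of its interval.

For $a>0$, let $\cE_a$ be the closed region bounded by the ellipse $\zeta=a\cosh(\tau+\mathrm{i}\omega)$, $\omega\in\R$. With $\chi_a$ a square root of $\zeta^2-a^2$, define
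\begin{align*}
Y_a(\zeta)&=\frac{R\chi_a+\bar\chi_a}{\sqrt{R^2-1}}
=\coth\tau\,\re\chi_a+\mathrm{i}\tanh\tau\,\im\chi_a,\\
\kappa_a(\zeta)&=\frac{\frac{a^2}2\big(R+\frac1R\big)-\frac1R\re(\zeta^2)-|\zeta^2-a^2|}{R^2-1},\\
H(\zeta)&=\frac12\Big(R-\frac1R\Big)+\frac1R\re(\zeta^2).
\end{align*}
The function $Y_a$ is defined up to its sign. On $\partial\cE_a$ we have $\chi_a=\pm a\sinh(\tau+\mathrm{i}\omega)$ and
\begin{gather*}
|\zeta|^2=\tfrac{a^2}2(R+\cos2\omega),\quad
|\zeta^2-a^2|=\tfrac{a^2}2(R-\cos2\omega),\\
\re(\zeta^2)=\tfrac{a^2}2(1+R\cos2\omega).
\end{gather*}
Consequently,
\begin{equation}
\begin{gathered}
Y_a=\pm\zeta\ \text{ and }\ \kappa_a=0\quad\text{on }\partial\cE_a,\\
H=|\zeta|^2\quad\text{on }\partial\cE_1 .
\end{gathered}
\label{Eq:boundary}
\end{equation}

Given $\mu$ as in (\ref{Eq:box}), put $a_j=(1-t_j^2\tanh^2\tau)^{1/2}$. Then $1/\cosh\tau\leq a_j\leq1$, so $1\in\cE_{a_j}\subset\cE_1$. Using $\tanh^2\tau=(R-1)/(R+1)$, we find
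\begin{equation}
\begin{gathered}
Y_{a_j}(1)=\pm t_j,\qquad\kappa_{a_j}(1)=\frac{1-t_j^2}{2R},\\
H(1)=\frac12\Big(R+\frac1R\Big).
\end{gathered}
\label{Eq:atone}
\end{equation}
Order the indices so that $a_1\leq\cdots\leq a_p$, and set $a_{p+1}=1$. For $l=1,\ldots,p+1$, let
\begin{align*}
\Psi_l(\zeta)={}&\max\Phi\Big(\zeta,\ \zeta\mu^0+\sum_{j<l}\pm\zeta b_j+\sum_{j=l}^p\pm Y_{a_j}(\zeta)b_j\Big)\\
&-\sum_{j=l}^p\|b_j\|^2\kappa_{a_j}(\zeta)-\phi_{\max}H(\zeta),
\end{align*}
where the maximum is over all $2^p$ choices of signs. This function is single valued and continuous on $\C$.

Near any point other than the $\pm a_j$, the roots $\chi_{a_j}$ can be chosen holomorphic. For fixed signs, the second argument of $\Phi$ is then $y+\bar h$, with $y$ holomorphic and $h=\sum_{j=l}^p\pm\chi_{a_j}b_j/\sqrt{R^2-1}$. By orthogonality,
\[
\|h\|^2=\sum_{j=l}^p\|b_j\|^2\,\frac{|\zeta^2-a_j^2|}{R^2-1}.
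\]
The terms outside the maximum thus equal $\|h\|^2$ plus a harmonic function. By Lemma~\ref{Lem:sub}, $\Psi_l$ is subharmonic outside a finite set, hence on $\C$.

By homogeneity, $\Psi_{p+1}\leq\phi_{\max}(|\zeta|^2-H)$, which vanishes on $\partial\cE_1$. Hence $\Psi_{p+1}\leq0$ on $\cE_{a_{p+1}}$. Suppose that $\Psi_{l+1}\leq0$ on $\cE_{a_{l+1}}$. By (\ref{Eq:boundary}), $\Psi_l=\Psi_{l+1}$ on $\partial\cE_{a_l}\subset\cE_{a_{l+1}}$, so $\Psi_l\leq0$ on $\cE_{a_l}$. By induction $\Psi_1(1)\leq0$, and (\ref{Eq:atone}) gives (\ref{Eq:boxphi}). \eop

\begin{theorem}\label{Th:box}
Let Assumptions~\ref{Ass:iid} and~\ref{Ass:range} hold, and let $\cV$ be the set of vertices of a box (\ref{Eq:box}). Then, for all $\theta\in\mathbf{E}^L$,
\begin{equation}
\rho(M(\theta))\leq\sqrt{1+\Delta(\mu(\theta))}\ \max_i\rho(M^{(i)}).
\label{Eq:boxrate}
\end{equation}
Moreover, the vertex factor is exactly
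\[
\gamma(\cV)=\sqrt{1+r^2}.
\]
\end{theorem}

\paragraph*{Proof}
Lemma~\ref{Lem:box} with $\phi_{\max}=1$ and $R=\sqrt{1+\Delta(\mu)}$ gives (\ref{Eq:reduction}) with $\gamma=\sqrt{1+\Delta(\mu)}$. This proves (\ref{Eq:boxrate}) and $\gamma(\cV)\leq\sqrt{1+r^2}$.

For the converse, the case $r=0$ is trivial, so let $r>0$. Absorbing $\mu^0$ into $G_0$, we may assume $\mu^0=0$. Then $\Gamma_0=I$ and $\|\mu^{(i)}\|=r$ for all $i$. Let $\Lambda=\diag(1+r^2,-I_d)$. On the plane spanned by $(1,0)$ and $(0,\mu^{(i)}/r)$, the matrix $\Lambda V_i$ acts as
\[
\begin{pmatrix}1+r^2&(1+r^2)r\\-r&-(1+r^2)\end{pmatrix},
\]
with eigenvalues $\pm\sqrt{1+r^2}$. On the orthogonal complement it equals $-I$. Hence $\|V_i^{1/2}\Lambda V_i^{1/2}\|=\sqrt{1+r^2}$.

If $\gamma$ satisfies (\ref{Eq:factor}) for all structures, then $\Gamma=I/\gamma$ satisfies Theorem~\ref{Th:exact}(b). Let $F$ be given by (d). At each point of $\TT$, $F=(V_i+\varepsilon I)^{1/2}U$ for some $i$ and some $\|U\|\leq1$. The matrix $F^T\Lambda F$ is polynomial in $\zeta$, so the maximum principle gives
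\begin{align*}
\frac{1+r^2}\gamma&=\|F(0)^T\Lambda F(0)\|\\
&\leq\max_i\|(V_i+\varepsilon I)^{1/2}\Lambda(V_i+\varepsilon I)^{1/2}\|.
\end{align*}
Letting $\varepsilon\to0$ gives $\gamma\geq\sqrt{1+r^2}$. \eop

\subsection{The polytopic case}
Let $\gamma^\star(r)$ be the supremum of $\gamma(\cV)$ over all $d$ and all finite sets $\cV\subset\R^d$ contained in a ball of radius $r$. The next result shows that, for large $r$, general polytopes can be much worse than boxes.

\begin{theorem}\label{Th:polytope}
Under Assumptions~\ref{Ass:iid} and~\ref{Ass:range}, for all $\theta\in\mathbf{E}^L$,
\begin{equation}
\rho(M(\theta))\leq\Big(1+\frac{{\rm var}(\theta)}2\Big)\max_i\rho(M^{(i)}),
\label{Eq:polyrate}
\end{equation}
where ${\rm var}(\theta)=\sum_i\theta^{(i)}\|\mu^{(i)}-\mu(\theta)\|^2$. Moreover,
\begin{align}
\sqrt{1+r^2}\leq\gamma^\star(r)&\leq1+\frac{r^2}2,&&r\geq0,\label{Eq:small}\\
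\frac{r^2}{8\log(8r^2)}\leq\gamma^\star(r)&\leq\frac{7r^2}{\log(8r^2)},&&r\geq1.\label{Eq:large}
\end{align}
\end{theorem}

\paragraph*{Proof}
Assume $\max_i\rho_G(V_i)<1$ and fix $\theta$. As in Maurey's empirical method \citep{Pisier1981}, let $\nu_j$ be the average of $2^j$ independent vertices drawn with probabilities $\theta^{(i)}$. The convexity in Lemma~\ref{Lem:sub} and Jensen's inequality give
\begin{equation}
\phi(\mu(\theta))\leq\E[\phi(\nu_j)]+\tfrac12\,2^{-j}\,{\rm var}(\theta).
\label{Eq:Jensen}
\end{equation}
For $j=0$, this proves (\ref{Eq:polyrate}) through (\ref{Eq:reduction}). If $\cV$ lies in a ball of radius $r$, then ${\rm var}(\theta)\leq r^2$. Together with Theorem~\ref{Th:box}, this gives (\ref{Eq:small}).

Now let $r\geq1$. For $j\geq1$, $\nu_j$ is the midpoint of two independent copies $\nu',\nu''$ of $\nu_{j-1}$, and $\E\|(\nu'-\nu'')/2\|^2\leq2^{-j}r^2$. Apply Lemma~\ref{Lem:box} to the segment $[\nu',\nu'']$ with $\phi_{\max}=\phi(\nu')+\phi(\nu'')$, and take expectations. The numbers $y_j=2^j\E[\phi(\nu_j)]/r^2$ then satisfy
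\[
y_j\leq4Ry_{j-1}+\frac1{2R}\qquad\text{for all }R\geq1 .
\]
Set $\beta_j=8(8r^2)^{-1/2^j}$, so that $y_0\leq\beta_0$ and $\beta_j^2=8\beta_{j-1}$. As long as $\beta_j\leq1$, the choice $R=1/\beta_j$ shows by induction that $y_j\leq\beta_j$. The condition $\beta_j\leq1$ reads $2^j\leq\log(8r^2)/\log8$, and it holds for $j=0$. For the largest such $j$, (\ref{Eq:Jensen}) gives
\[
\phi(\mu(\theta))\leq\tfrac32\,2^{-j}r^2\leq\frac{3\log8}{\log(8r^2)}\,r^2\leq\frac{7r^2}{\log(8r^2)}.
\]
The last quantity exceeds one, so (\ref{Eq:reduction}) yields the upper bound in (\ref{Eq:large}).

For the lower bound, take $d=L=\lfloor\log(8r^2)\rfloor$, so that $L\geq\log(1+r^2)$, and let $\mu^{(i)}=r\mathbf{e}_i$. Apply Lemma~\ref{Lem:basic}(iii) to $g=\sum_\pi\mathbf{e}_{\pi(1)}\otimes\cdots\otimes\mathbf{e}_{\pi(L)}$, where $\pi$ ranges over the permutations of $\{1,\ldots,L\}$. With $\per$ denoting the permanent, the resulting structure satisfies
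\[
\rho_G(\Gamma_\mu)^L=L!\,\per(I+\mu\mu^T).
\]
The permanent equals $1+r^2$ at each vertex and is at least $L!\,(r/L)^{2L}$ at the barycenter. Since $L!\geq(L/e)^L$,
\[
\gamma(\cV)\geq\frac{r^2}{eL(1+r^2)^{1/L}}\geq\frac{r^2}{e^2L}\geq\frac{r^2}{8\log(8r^2)}.
\]
\eop

\subsection{Links with LMI conditions and SMPC}
The vertex theorems give a stability test in which the vertices share no variable. Combined with Theorem~\ref{Th:exact}(c), they also bound the covariance at every time, without any transient constant.

\begin{corollary}\label{Cor:LMI}
Let Assumptions~\ref{Ass:iid} and~\ref{Ass:range} hold for a given gain $K$, and let $\gamma\geq\gamma(\cV)$.

(i) If there are $n\times n$ matrices $\Xii\succ0$ such that
\begin{equation}
\gamma\Big(A_K^{(i)}\Xii A_K^{(i)T}+\sum_{j=1}^dG_j\Xii G_j^T\Big)\prec\Xii
\label{LMI:vertex}
\end{equation}
for $i=1,\ldots,L$, then $M(\theta)$ is Schur stable on $\mathbf{E}^L$. Conversely, these LMIs are feasible if $\max_\theta\rho(M(\theta))<1/\gamma$.

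(ii) Let $\Omega_k\succeq W+\sum_{j=1}^dG_jz_kz_k^TG_j^T$ for all $k$ and $\theta$, and define
\[
\Sigma^{(i)}_{k+1}=\gamma\cL_{V_i}\big(\Sigma_k^{(i)}\big)+\Omega_k,\qquad\Sigma_0^{(i)}=0 .
\]
For each $\theta$ there is $\lambda\in\mathbf{E}^L$ such that
\[
\cov(e_k)\preceq\sum_i\lambda_i\Sigma_k^{(i)}\qquad\text{for all }k .
\]
\end{corollary}

\paragraph*{Proof}
By Proposition~\ref{Pr:Schneider}, (\ref{LMI:vertex}) is feasible if and only if $\gamma\rho(M^{(i)})<1$. The real part of a Hermitian solution is again a solution. This proves (i).

For (ii), the matrices $\Gamma=\Gamma_{\mu(\theta)}$ and $\gamma V_1,\ldots,\gamma V_L$ satisfy Theorem~\ref{Th:exact}(b). Let $\lambda$ be given by (c). By (\ref{Eq:cov}) and (\ref{Eq:words}),
\begin{align*}
\cov(e_k)&\preceq\sum_{N=0}^{k-1}\cL_\Gamma^N(\Omega_{k-1-N})\\
&\preceq\sum_i\lambda_i\sum_{N=0}^{k-1}\gamma^N\cL_{V_i}^N(\Omega_{k-1-N}),
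\end{align*}
and the inner sum is $\Sigma_k^{(i)}$. \eop

The variance of any constrained output $h^Tx_k$ is therefore at most $\max_ih^T\Sigma_k^{(i)}h$, uniformly over the polytope. This is the quantity needed for a Chebyshev tightening.

\begin{remark}\label{Rem:grid}
Dividing each side of a box into $N$ equal parts replaces the factor by $\sqrt{1+r^2/N^2}$. Robust covariance stability is thus equivalent to the feasibility, for some $N$, of (\ref{LMI:vertex}) at the $(N+1)^p$ nodes with this factor. If the worst rate is $\rho_{\max}<1$, any $N$ with $N^2(1-\rho_{\max}^2)>r^2\rho_{\max}^2$ suffices. This number involves neither $n$ nor the conditioning of the Lyapunov matrices.
\end{remark}

\begin{remark}
When $\cV$ does not depend on $K$, a gain that minimizes the worst vertex rate over any set of gains is within the factor $\gamma(\cV)$ of the robust optimum over that set. This vertex design problem is in general nonconvex. Lemma~\ref{Lem:sub} does give a convex sufficient condition when $\rho(C)<1$ and $\Sigma_A=\cov(\vecc(\bar A(\xi_k)))\succ0$. For any fixed matrix $A_0$, the function
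\begin{align*}
f(A)={}&\rho\big((I-C)^{-1}(A\otimes A)\big)\\
&+\tfrac12\|\Sigma_A^{-1/2}\vecc(A-A_0)\|^2
\end{align*}
is then convex. The constraints $f(A^{(i)}+B^{(i)}K)<1$ are convex in $K$ itself, so they can be combined with sparsity constraints on the gain. By (\ref{Eq:level}), they imply robust covariance stability.
\end{remark}

\section{Examples}\label{Sec:examples}
All values in this section are computed in closed form.

\subsection{Necessity of the factor and of the noise}
Let $p_k$ be i.i.d.\ with variance $\sigma^2$ and mean $\bar p\in[-\delta,\delta]$. Put $\alpha=\delta^2+\sigma^2$ and consider
\[
x_{k+1}=\begin{pmatrix}0&\alpha&-p_k\\1&0&0\\p_k&0&0\end{pmatrix}x_k .
\]
Two steps multiply the first coordinate by $\alpha-p_kp_{k+1}$. As in Lemma~\ref{Lem:basic}(iii),
\[
\rho(M)^2=\alpha^2-2\alpha\bar p^2+(\bar p^2+\sigma^2)^2 .
\]
This equals $2\alpha\sigma^2$ at the endpoints and $\alpha^2+\sigma^4$ at the midpoint. For $\delta=1$ and $\sigma=1/2$, the two values are $5/8$ and $13/8$, so a vertex test without a margin fails.

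With $r=\delta/\sigma$, the ratio of the rates is at least $\sqrt{(1+r^2)/2}$. Three states thus already attain the bound of Theorem~\ref{Th:box} within a factor $\sqrt2$. For $\sigma=0$, the vertex rates are zero and the midpoint rate is $\delta^2$. No finite factor exists without Assumption~\ref{Ass:range}.

\subsection{An interval example}
In the polytopic example of \cite{MP2025}, $B$ is known and the diagonal entries of the mean state matrix range over $[0.6,0.9]$ and $[0.8,0.9]$. Each entry has variance $0.15$. Taking the entries to be uncorrelated gives
\[
r^2=\frac{0.15^2+0.05^2}{0.15}=\frac16 .
\]
For every gain $K$, the four vertex models determine the worst growth rate within a factor $\sqrt{7/6}<1.081$. With the nine models obtained for $N=2$ in Remark~\ref{Rem:grid}, the factor is $\sqrt{25/24}<1.021$.

\section{Conclusion}\label{Sec:conclusion}
When i.i.d.\ parametric noise acts in every direction in which a constant mean is uncertain, the vertex models determine the worst covariance growth rate up to a factor independent of the state dimension. This factor was found exactly for boxes of uncorrelated parameters, and its worst value over general polytopes was found up to an absolute constant. The models certified by an arbitrary finite test were characterized by a filter condition. The exact value of $\gamma^\star(r)$, the best factors for a fixed state dimension, and degree bounds for the filter remain open. Time-varying means and nonlinear controllers are not covered by these results.

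\end{document}
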